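# Inference Rules, T-norms, T-conorms and Uninorms: a Classification of Exact Probability Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some t-norms and t-conorms are known to be the best probability bounds of inference rules on conditional events. We find all of them, in the setting of coherence and under arbitrary logical dependencies. For every $n\ge2$, exactly six t-norms and three t-conorms are the lower bound, on the whole unit cube, of a rule with $n$ premises. Four of the t-norms are the minimum, the product, the Łukasiewicz t-norm and the Hamacher product. The other two are the nilpotent minimum, which arises from the Nixon diamond, and an ordinal sum with one Einstein summand. For two premises we classify all uninorms: ten occur, and twelve if the rule may also use defaults of probability 1. Dual results hold for upper bounds. Finally, if several premises may be given the same precise probability, a uninorm is a lower bound if and only if it is left-continuous and piecewise rational with rational coefficients.

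## 1. Introduction

An inference rule with uncertain premises determines an interval for the probability of its conclusion. Such intervals are the quantitative content of Adams' logic of conditionals [1]. In the setting of coherence they can be computed even when some conditioning events have probability zero. This has been done one rule at a time, for instance for System P [9, 10], for three-valued connectives [14], and for Weak Contraposition [4].

Gilio and Sanfilippo [11] observed that the endpoints are often t-norms and t-conorms. Quasi conjunction gives the Łukasiewicz t-norm, quasi disjunction and the Or rule give the Hamacher product, and suitable logical dependencies give the product and the minimum. They proposed the representation of probability bounds by such operations as a subject for further work. In this paper we solve the corresponding inverse problem: *which of these operations are the exact bound of some rule?*

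We know of no earlier classification of this kind. Frank t-norms appear in [13] as coherent previsions of a conjunction which is a conditional random quantity, and this is a different question. For unconditional premises with one common threshold, the bound functions are studied in [18].

We first recall the notions that we need (Section 2). We then compute the bounds of a class of rules with conflicting premises, and find two further t-norms (Section 3). Our main result is that the resulting list of six is complete, for every number of premises and all logical dependencies (Section 4). The list is unchanged if the premises are assessed by lower thresholds, or if any finite knowledge base of defaults is added. Next we classify the t-conorms and, for two premises, all uninorms (Section 5). These lists are finite because each probability is attached to a single premise. When premises may share a precise probability, we characterize all nondecreasing lower bounds, and infinitely many t-norms occur (Section 6). An appendix contains a lemma of real algebraic geometry, used only in Section 6.

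## 2. Some Preliminary Notions

### 2.1. Basic notions on coherence

A conditional event $E|H$, with $H\neq\emptyset$, is *verified* on $EH$, *falsified* on $E^cH$ and *void* on $H^c$. We denote these truth values by $1,0,*$ and order them by $0<*<1$.

Consider a finite family $\{E_j|H_j: j\in I\}$. A *mass* is a nonnegative function $m$ on its constituents, extended additively to events. We write
$$m_j^+=m(E_jH_j),\qquad m_j^-=m(E_j^cH_j).$$
We use two standard facts.

* An assessment $(p_j)\in[0,1]^I$ is coherent if and only if, for every nonempty $J\subseteq I$, there is a probability mass $m$ concentrated on $\bigvee_{j\in J}H_j$ such that
$$(1-p_j)\,m_j^+=p_j\,m_j^-\qquad(j\in J)\tag{$\Sigma_J$}$$
([8]; see [11, Theorem 1]). In particular, the set of coherent assessments is compact.
* A coherent assessment extends coherently to any further conditional event, and the possible values form a closed interval [5].

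We call $(\Sigma_I)$ the *full system*. The next lemma is a form of the usual construction by zero layers [5].

**Lemma 1 (patching).** *Let $(p_j)$ be coherent and let $m$ be a mass. Replace $p_j$ by $m_j^+/m(H_j)$ whenever $m(H_j)>0$. The resulting assessment is coherent.*

*Proof.* If $m(\bigvee_{j\in J}H_j)>0$, the normalized restriction of $m$ solves the new system $(\Sigma_J)$. Otherwise $(\Sigma_J)$ has not changed. ∎

### 2.2. T-norms, t-conorms and uninorms

A *uninorm* [20] is a commutative, associative, nondecreasing operation $U$ on $[0,1]$ with a neutral element $e$. It is a *t-norm* if $e=1$ and a *t-conorm* if $e=0$. It extends to $n$ arguments by associativity. See [15] for the examples below.

For $x,y\in(0,1]$ we use the odds
$$s=\frac{1-x}{x},\qquad t=\frac{1-y}{y},\qquad G(s,t)=\frac{1-U(x,y)}{U(x,y)}\in[0,\infty].$$

| Operation | $U(x,y)$ | $G(s,t)$ |
|---|---|---|
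| $T_M$ | $\min(x,y)$ | $\max(s,t)$ |
| $T_0^H$ | $xy/(x+y-xy)$ | $s+t$ |
| $T_P$ | $xy$ | $s+t+st$ |
| $T_L$ | $\max(x+y-1,0)$ | $\frac{s+t+2st}{1-st}$ if $st<1$, else $\infty$ |
| $T_N$ | $\min(x,y)$ if $x+y>1$, else $0$ | $\max(s,t)$ if $st<1$, else $\infty$ |
| $T_E$ | $U_\times(x,y)$ on $[0,\frac12]^2$, else $\min(x,y)$ | $\max(s,t,st)$ |
| $U_\times$ | $xy/(xy+(1-x)(1-y))$ | $st$ |

All seven operations are $0$ when $xy=0$. The first six are t-norms. Here $T_N$ is the nilpotent minimum [7], and $T_E$ is the ordinal sum whose only summand is the Einstein product on $[0,\frac12]$. The uninorm $U_\times$ has neutral element $\frac12$.

We denote by $S_M,S_0^H,S_P,S_L$ the duals $1-T(1-x,1-y)$ of the first four t-norms. The drastic sum $S_D$ is $1$ when $xy>0$ and $\max(x,y)$ otherwise.

### 2.3. Rules and their bounds

A *rule* consists of premises $E_1|H_1,\dots,E_n|H_n$ and a conclusion $E_0|H_0$. Any logical relations among the events are allowed. A *rule with defaults* also has finitely many further conditional events, which are always assessed with probability 1. We write an assessment as $(p,z)$, where $p$ refers to the premises and $z$ to the conclusion. For coherent $p$, the coherent values of $z$ form an interval $[l(p),u(p)]$.

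**Definition 1.** Let $f:[0,1]^n\to[0,1]$ be nondecreasing. A rule *realizes* $f$ if every $p\in[0,1]^n$ is coherent and $l(p)=f(p)$. It *weakly realizes* $f$ if, for every $p\in[0,1]^n$,
$$f(p)=\min\{z:\ (p',z)\text{ is coherent for some }p'\ge p\}.$$

Realization implies weak realization. The weak notion reads the $p_i$ as lower thresholds, and does not require every precise assessment to be coherent.

**Remark 1.** Negating the premises and the conclusion gives a rule with lower bound $1-u(1-p_1,\dots,1-p_n)$. Hence each result on lower bounds has a dual for upper bounds.

## 3. Lower Bounds for Rules with Conflicting Premises

Let $\mathcal G$ be a directed graph without loops on $\{1,\dots,n\}$. Take a partition of the sure event into possible events $B_i,W_i$, for $1\le i\le n$, and $C_{ij}$, for each arc $i\to j$. Define the premises by
$$E_iH_i=B_i\vee\bigvee_{j\to i}C_{ji},\qquad E_i^cH_i=W_i\vee\bigvee_{i\to j}C_{ij}.$$
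The conclusion is $\bigvee_iB_i\,\big|\,\bigvee_i(B_i\vee W_i)$. It says that, when exactly one premise applies, that premise is true.

For $p\in(0,1]^n$ put $t_i=(1-p_i)/p_i$. The *weight* of a directed path or cycle is the product of the $t_i$ over its vertices. Paths and cycles are simple, and a path may consist of one vertex.

**Theorem 1.** *Every $p\in[0,1]^n$ is coherent for this rule. We have $l(p)=0$ if some $p_i=0$ or some cycle has weight at least 1. Otherwise $l(p)=1/(1+\pi)$, where $\pi$ is the largest weight of a path.*

*Proof.* The masses $p_i$ on $B_i$ and $1-p_i$ on $W_i$ show that $p$ is coherent. If $p_i=0$, patching with a unit mass on $W_i$ gives $z=0$. Assume now that all $p_i>0$.

Given a path $i_1\to\dots\to i_r$ of weight $\omega$, put mass $1$ on $B_{i_1}$, mass $t_{i_1}\cdots t_{i_j}$ on $C_{i_ji_{j+1}}$, and mass $\omega$ on $W_{i_r}$. Then $m_i^-=t_im_i^+$ for all $i$. By patching, $z=1/(1+\omega)$ is a coherent extension of $p$.

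Suppose that $i_r\to i_1$ is also an arc and $\omega\ge1$. Move the unit mass from $B_{i_1}$ to $C_{i_ri_1}$, and reduce the mass of $W_{i_r}$ to $\omega-1$. The same equations hold, and now $m_0^+=0$. Take the coherent assessment obtained from $p$ by setting $p_{i_1}=0$ and $z=0$. Patching it with $m$ gives $(p,0)$.

Finally, suppose that all cycles have weight less than 1. Choose $t_i'>t_i$ so that this remains true. Let $v_i$ be the largest $t'$-weight of a path starting at $i$. Then $v_i\ge t_i'$, and $v_i\ge t_i'v_j$ for each arc $i\to j$. Indeed, placing $i$ before a path from $j$ gives either a path, or a cycle followed by a path from $i$.

Let $m$ solve the full system for a coherent $(p,z)$. Some $m_i^+$ with $i\geq1$ is positive, so
$$m_0^-+\sum_{i\to j}v_j\,m(C_{ij})\le\sum_{i=1}^n\frac{v_i}{t_i'}m_i^-<\sum_{i=1}^nv_im_i^+=\sum_{i=1}^nv_i\,m(B_i)+\sum_{i\to j}v_j\,m(C_{ij}).$$
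Thus $m_0^-<(\max_iv_i)\,m_0^+$, and $z>1/(1+\max_iv_i)$. Letting $t'\to t$ gives $z\ge1/(1+\pi)$. ∎

**Corollary 1.** *For every $n\ge2$, the $n$-ary t-norms $T_M$, $T_E$ and $T_N$ are realized by rules with $n$ premises.*

*Proof.* With no arcs, $\pi=\max_it_i$, which gives $T_M$.

With the arcs $i\to j$ for $i<j$, there are no cycles, and $\pi$ is the largest product over a nonempty set of indices. This is the iterate of $\max(s,t,st)$, and gives $T_E$.

Now take all arcs. If $t_it_j\ge1$ for some $i\ne j$, then $l(p)=0$. Otherwise at most one $t_i$ is at least 1. Every product over two or more distinct indices is then less than 1 and at most $\max_it_i$, so $l(p)=\min_ip_i$. Since $t_it_j<1$ means $p_i+p_j>1$, this is the $n$-ary $T_N$. ∎

**Example 1 (Nixon diamond [19]).** Let $H$, $K$, $A$ be the logically independent events that a person is a Quaker, a Republican, a pacifist. Assess $P(A|H)=x$ and $P(A^c|K)=y$. Consider the conclusion that someone in exactly one of the two groups follows the default of that group:
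$$(AH\vee A^cK)\,|\,(HK^c\vee H^cK).$$
This is the rule of the complete graph on two vertices. Its best lower bound is $\min(x,y)$ if $x+y>1$, and drops to $0$ if $x+y\le1$. If we add the relation $HK\subseteq A^c$, so that the second default always prevails, the bound becomes $T_E(x,y)$.

## 4. The T-norms Which Are Lower Bounds

### 4.1. Reduction to a linear program

In this subsection a rule with two premises, possibly with defaults, weakly realizes a uninorm $U$ with neutral element $e$. Since $U(1,1)=1$, the triple $(1,1,1)$ is coherent. Since $U(0,e)=0$, some triple $(x',y',0)$ with $y'\ge e$ is coherent, and symmetrically.

A constituent is *admissible* if it falsifies no default. Its *type* $(\sigma_1,\sigma_2;\sigma_0)$ lists the truth values of the premises and of the conclusion.

Suppose that an admissible constituent of type $(*,*;*)$ verifies some defaults. Deleting these defaults does not change the set of coherent triples. Indeed, we can extend a coherent assessment of the reduced rule to them, and then patch with a unit mass on that constituent. By repeating this step, we may assume that admissible constituents of type $(*,*;*)$ lie outside all conditioning events. We disregard them from now on.

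Call a mass $m$ *feasible for $(s,t)$* if it is nonzero, is concentrated on admissible constituents in $H_1\vee H_2$, and satisfies
$$m_1^-\le s\,m_1^+,\qquad m_2^-\le t\,m_2^+.$$
Its *ratio* is $m_0^-/m_0^+$. We define the ratio to be $\infty$ whenever $m_0^+=0$, even if $m_0^-=0$.

**Lemma 2.**

*(i) An admissible constituent which falsifies neither premise verifies the conclusion.*

*(ii) For $s,t\in[0,\infty)$, $G(s,t)$ is the supremum of the ratios of the feasible masses, with $\sup\emptyset=0$. The supremum is attained if it is positive.*

Part (i) is a version of the quasi conjunction criterion for p-entailment [1, 6, 12].

*Proof.* (i) If the constituent falsifies the conclusion, patching $(1,1,1)$ with it gives $(1,1,0)$, contrary to $U(1,1)=1$. If the conclusion is void on it, it verifies a premise, say the first. Patching $(x',y',0)$, with $y'\ge e$, then gives a triple $(1,y'',0)$ with $y''\ge e$. This contradicts $U(1,e)=1$.

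(ii) Let $x,y$ have odds $s,t$, and let $m$ be feasible. If $m(H_0)>0$, patching $(1,1,1)$ with $m$ shows that $G(s,t)$ is at least the ratio of $m$.

If $m(H_0)=0$, assume by symmetry that $m(H_1)>0$. Feasibility gives $m_1^+>0$, and then (i) gives $m_2^->0$. So both conditioning events have positive mass. Patching any coherent triple with $z=0$ shows that $U(x,y)=0$, that is, $G(s,t)=\infty$.

Conversely, let $z=U(x,y)<1$. Take a solution of the full system for a coherent $(x',y',z)$ with $x'\ge x$ and $y'\ge y$. It is concentrated on admissible constituents. By (i), those outside $H_1\vee H_2$ verify the conclusion, so they do not carry all the mass. Removing their mass leaves a feasible $m$ with $(1-z)m_0^+\le z\,m_0^-$. Its ratio is at least $G(s,t)$. ∎

When we apply Lemma 2, only admissible constituents in $H_1\vee H_2$ are considered. A type *occurs* if one of them has that type.

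### 4.2. The six t-norms

**Theorem 2.** *Let $T$ be a t-norm and let $n\ge2$. The following assertions are equivalent:*

*(a) $T$ is one of $T_M,\ T_0^H,\ T_P,\ T_L,\ T_N,\ T_E$;*

*(b) the $n$-ary $T$ is realized by a rule with $n$ premises and no defaults;*

*(c) the $n$-ary $T$ is weakly realized by a rule with $n$ premises, possibly with defaults.*

*Proof.* (a)⇒(b). Under logical independence, quasi conjunction realizes $T_L$, the compound probability theorem realizes $T_P$, and quasi disjunction realizes $T_0^H$ [11, Sections 3.3, 3.5, 5.4]. Corollary 1 gives the other three. The implication (b)⇒(c) is immediate.

(c)⇒(a). Treat premises $3,\dots,n$ as defaults. Since 1 is neutral, the resulting rule weakly realizes the binary $T$, and Lemma 2 applies.

*Step 1: a normal form.* As $G(1,0)=1$, some mass has $m_2^-=0$, $m_1^-\le m_1^+$ and $m_0^->0$. By Lemma 2(i), it charges the type $(0,*;0)$ or $(0,1;0)$. Hence $m_1^+>0$, and it also charges $(1,*;1)$ or $(1,1;1)$. The symmetric statements hold too.

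Say that one type *dominates* another if its premise values are at least as large and its conclusion value is at most as large. Moving mass to a dominating type in $H_1\vee H_2$ preserves feasibility and does not decrease the ratio.

Let $\kappa_1$ be the least $\sigma$ such that $(0,1;\sigma)$ occurs, with $\kappa_1=1$ if there is none. Define $\kappa_2$ in the same way from $(1,0;\sigma)$. Consider the following types and masses.

| Type | Mass | Included |
|---|---|---|
| $(1,*;1)$, $(*,1;1)$ | $b_1,\ b_2$ | always |
| $(0,*;0)$, $(*,0;0)$ | $w_1,\ w_2$ | always |
| $(1,1;1)$ | $a$ | if it occurs |
| $(0,1;\kappa_1)$ | $h_1$ | if $\kappa_1\ne1$ |
| $(1,0;\kappa_2)$ | $h_2$ | if $\kappa_2\ne1$ |

Each included type is dominated by one that occurs, by the first paragraph. Each type that occurs is dominated by an included one, by Lemma 2(i) and the definition of the $\kappa_i$. So $G$ can be computed from the included types, with the omitted masses set to zero. The constraints are
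$$w_1+h_1\le s(a+b_1+h_2),\qquad w_2+h_2\le t(a+b_2+h_1),\tag{1}$$
and
$$m_0^+=a+b_1+b_2,\qquad m_0^-=w_1+w_2+\sum_{i:\,\kappa_i=0}h_i .$$

*Step 2: solution of the program.* Let $s,t>0$. A feasible mass with $m_0^+=0$ exists exactly when $\kappa_1\neq1$, $\kappa_2\ne1$ and $st\ge1$. In that case $G=\infty$.

In the other cases, fix $a,b_1,b_2$ and apply linear programming duality to (1), with multipliers $v_1/s$ and $v_2/t$. The maximum of $m_0^-$ is the minimum of $(a+b_1)v_1+(a+b_2)v_2$ subject to $v_1,v_2\geq0$ and
$$v_1\ge s\,c_{\kappa_1}(v_2),\qquad v_2\ge t\,c_{\kappa_2}(v_1),\tag{2}$$
where $c_1(v)=1$, $c_*(v)=\max(1,v)$ and $c_0(v)=1+v$.

The map $v\mapsto s\,c_{\kappa_1}(t\,c_{\kappa_2}(v))$ is nondecreasing, and it is either constant or a contraction with constant $st<1$. Hence (2) has a least solution, which is the unique solution with equality in both constraints. For this solution,
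$$G=v_1+v_2\ \text{ if }(1,1;1)\text{ occurs},\qquad G=\max(v_1,v_2)\ \text{ otherwise}.$$

Up to exchanging the premises there are twelve cases. In the last three rows the formulas hold for $st<1$, and $G=\infty$ elsewhere.

| $(\kappa_1,\kappa_2)$ | $v_1$ | $v_2$ | $v_1+v_2$ | $\max(v_1,v_2)$ |
|---|---|---|---|---|
| $(1,1)$ | $s$ | $t$ | $T_0^H$ | $T_M$ |
| $(*,1)$ | $s\max(1,t)$ | $t$ | I | $T_E$ |
| $(0,1)$ | $s(1+t)$ | $t$ | $T_P$ | II |
| $(*,*)$ | $s\max(1,t)$ | $t\max(1,s)$ | V | $T_N$ |
| $(0,*)$ | $\max\left(s+st,\frac{s}{1-st}\right)$ | $\max\left(t,\frac{st}{1-st}\right)$ | III | IV |
| $(0,0)$ | $\frac{s(1+t)}{1-st}$ | $\frac{t(1+s)}{1-st}$ | $T_L$ | VI |

*Step 3: exclusion of I–VI.* The operations I–IV are not commutative. The pair $\big(G(\frac14,2),\,G(2,\frac14)\big)$ equals, respectively,
$$\left(\tfrac52,\tfrac94\right),\qquad\left(2,\tfrac52\right),\qquad\left(\tfrac{11}4,5\right),\qquad(2,4).$$
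The operations V and VI are not associative. The pair $\big(G(G(\frac14,\frac14),1),\ G(\frac14,G(\frac14,1))\big)$ equals $(\frac32,\frac{25}{16})$ for V and $(2,\frac{25}7)$ for VI.

Thus $T$ agrees with one of the six t-norms on $(0,1)^2$. All t-norms agree on the boundary of the square. ∎

## 5. The T-conorms and Uninorms Which Are Lower Bounds

We first find the candidates with $e<1$, and then show that they all occur.

### 5.1. The case $e=0$

**Proposition 1.** *A t-conorm which is weakly realized by a rule with two premises, possibly with defaults, is one of $S_M,S_0^H,S_P,S_L,S_D$. If there are no defaults, it is one of the first three.*

*Proof.* Every t-conorm $U$ satisfies $G(s,t)\le\min(s,t)$. If no constituent verifies the first premise, feasibility does not depend on $s$, so $G(s,t)=G(0,t)=0$. The same holds for the second premise. If no constituent falsifies the conclusion, every finite ratio is zero, so again $G=0$. In these cases $U=S_D$.

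Otherwise let $C_1,C_2$ be any constituents verifying the respective premises, and let $C$ be any constituent falsifying the conclusion. Write $\delta_C$ for a unit mass on $C$.

If $C$ does not falsify premise 2, then $\delta_{C_1}+\delta_{C_2}+3\delta_C$ is feasible for $(4,1)$ and has ratio at least $3/2$. If $C_2$ does not verify the conclusion, then $\delta_{C_1}+3\delta_{C_2}+3\delta_C$ is feasible for $(6,2)$ and has ratio at least 3. Both contradict $G\le\min$. By symmetry, $C$ has type $(0,0;0)$, and every constituent verifying a premise verifies the conclusion.

Mass on any remaining constituent can be removed without lowering the ratio. For $s,t>0$ put $\rho=1/s$ and $\tau=1/t$, and give mass 1 to $(0,0;0)$. Then $1/G$ is the least total mass $\mu$ needed on the constituents verifying a premise. There are four cases.

* If $(1,1;1)$ occurs, then $\mu=\max(\rho,\tau)$ and $U=S_M$. Assume in the other cases that it does not occur.
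* If both $(1,*;1)$ and $(*,1;1)$ occur, then $\mu=\rho+\tau$ and $U=S_0^H$.
* If only one of them occurs, say $(*,1;1)$, then $(1,0;1)$ needs mass $\rho$. Hence $\mu=\rho+\tau(1+\rho)$ and $U=S_P$.
* If neither occurs, the masses $h,h'$ of $(1,0;1)$ and $(0,1;1)$ must satisfy $h\ge\rho(1+h')$ and $h'\ge\tau(1+h)$. Hence $\mu=(\rho+\tau+2\rho\tau)/(1-\rho\tau)$ if $\rho\tau<1$, and $\mu=\infty$ otherwise. So $U=S_L$.

Suppose that there are no defaults. Coherence of $(1,1)$ implies that both premises can be verified, and that one of $(1,1;1)$, $(1,*;1)$, $(*,1;1)$ occurs. Coherence of $z=0$ gives a constituent falsifying the conclusion, and it lies in $H_1\vee H_2$ by Lemma 2(i). This excludes the cases leading to $S_L$ and $S_D$. ∎

### 5.2. The case $0<e<1$

**Proposition 2.** *If a uninorm $U$ with $0<e<1$ is weakly realized by a rule with two premises, possibly with defaults, then $U=U_\times$.*

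*Proof.* Put $\varepsilon=(1-e)/e$, so that $G(s,\varepsilon)=s$ and $G(\varepsilon,t)=t$.

Types $(0,1;\sigma)$ and $(1,0;\sigma')$ with $\sigma,\sigma'\ne1$ cannot both occur, since masses $1$ and $\varepsilon$ on them would give $G(1/\varepsilon,\varepsilon)=\infty$. By Lemma 2(i) and symmetry, we may assume that every constituent verifying premise 1 verifies the conclusion. Thus $m_1^+\le m_0^+$.

For $t>\varepsilon$, an optimal mass at $(\varepsilon,t)$ has $m_0^-=t\,m_0^+>\varepsilon m_1^+\ge m_1^-$. So some constituent falsifies the conclusion without falsifying premise 1. Its type must be $(*,0;0)$.

Every constituent verifying premise 2 falsifies premise 1. Otherwise, mass 1 on it and mass $\varepsilon$ on $(*,0;0)$ would contradict $G(0,\varepsilon)=0$. Thus $m_2^+\le m_1^-$.

The type $(1,*;1)$ occurs. Otherwise every feasible mass would satisfy $m_1^+\le m_2^-\le t\,m_2^+\le t\,m_1^-\le st\,m_1^+$. There would then be none for $0<st<1$, contrary to $G(s,\varepsilon)=s$.

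Every constituent falsifying the conclusion falsifies premise 2. Otherwise, mass $\varepsilon$ on it and mass 1 on $(1,*;1)$ would contradict $G(\varepsilon,0)=0$. Consequently every feasible mass satisfies
$$m_0^-\le m_2^-\le t\,m_2^+,\qquad m_2^+\le m_1^-\le s\,m_1^+\le s\,m_0^+ .$$
As the mass is nonzero, $m_0^+>0$. Hence $G(s,t)\le st$.

The type $(0,1;*)$ occurs, since otherwise $m_2^+\le m_0^+$ and $G(s,\varepsilon)\le\varepsilon$ for all $s$. The masses $1,s,st$ on $(1,*;1)$, $(0,1;*)$, $(*,0;0)$ now give $G(s,t)=st$.

Therefore $U=U_\times$ on $(0,1]^2$. Monotonicity gives $U(0,y)=0$ for $y<1$. Compactness of the set of coherent triples then gives $U(0,1)=0$. ∎

### 5.3. The complete list

**Theorem 3.** *The following statements hold both for realization and for weak realization.*

*(i) The uninorms realized by rules with two premises and no defaults are exactly*
$$T_M,\ T_0^H,\ T_P,\ T_L,\ T_N,\ T_E,\qquad S_M,\ S_0^H,\ S_P,\qquad U_\times .$$

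*(ii) If defaults are allowed, exactly two more occur, namely $S_L$ and $S_D$.*

*(iii) For each $n\ge2$, the $n$-ary t-conorms realized by rules with $n$ premises and no defaults are exactly $S_M,S_0^H,S_P$.*

*Proof.* Necessity in (i) and (ii) follows from Theorem 2 and Propositions 1 and 2. In (iii), give threshold 0 to premises $3,\dots,n$. They can then be deleted, since coherent assessments always extend to them, and Proposition 1 applies. It remains to give rules realizing the operations with $e<1$.

*The t-conorms $S_M$ and $S_P$.* The inference from logically independent events to their disjunction realizes $S_M$. The compound probability theorem has $l=u=T_P$, so by Remark 1 its dual realizes $S_P$.

*The t-conorm $S_0^H$.* Take a partition $A,B_1,\dots,B_n$, with premises $B_i|(A\vee B_i)$ and conclusion $A^c$. If all $p_i<1$, the full system has a unique solution, with $m(A)>0$ and $m(B_i)=m(A)p_i/(1-p_i)$. So $p$ is coherent and $z=S_0^H(p)$. By compactness every $p$ is coherent. If some $p_i=1$, then $m(A)=0$ and $z=1$.

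*The uninorm $U_\times$.* Take a partition $A,B,C$, with premises $A|(A\vee B)$, $B|(B\vee C)$ and conclusion $A|(A\vee C)$. Outside the points $(0,1)$ and $(1,0)$, the full system forces masses proportional to $xy$, $(1-x)y$, $(1-x)(1-y)$, and so $z=U_\times(x,y)$. These masses are positive in the open square. Compactness gives coherence of all $(x,y)$, and also $l(0,1)=l(1,0)=0$.

*The t-conorm $S_L$.* Take logically independent $A,B,H$, with premises $A|H$, $B|H$, default $(ABH)^c$ and conclusion $A\vee B\vee H^c$. Patching with a mass on $H^c$ shows that every $(x,y,1)$ is coherent. If a solution of the full system has $m(H)>0$, then $x+y\le1$ and $z=1-m(H)(1-x-y)\geq x+y$. When $x+y\le1$, the value $m(H)=1$ is possible. So $l=S_L$.

*The t-conorm $S_D$.* Use seven constituents with the following truth values.

| | $O$ | $N_1$ | $N_2$ | $B_1$ | $W_1$ | $B_2$ | $W_2$ |
|---|---|---|---|---|---|---|---|
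| premise 1 | $*$ | 0 | $*$ | 1 | 0 | $*$ | $*$ |
| premise 2 | $*$ | $*$ | 0 | $*$ | $*$ | 1 | 0 |
| conclusion | 1 | $*$ | $*$ | 1 | 0 | 1 | 0 |
| default 1 | 1 | $*$ | 1 | 0 | 0 | $*$ | $*$ |
| default 2 | 1 | 1 | $*$ | $*$ | $*$ | 0 | 0 |

Masses on the $B_i,W_i$ give any $(x,y)$, and patching with $O$ shows that $(x,y,1)$ is coherent. If $x,y>0$, the full system forces all mass onto $O$, so $z=1$.

Patch $(x,0,1)$ first with $x\delta_{B_1}+(1-x)\delta_{W_1}$, and then with $\delta_{N_2}$, which restores default 1. This gives $(x,0,x)$. Conversely, for $x>0$, the subsystem of premise 1, default 2 and the conclusion forces $m(B_2)=m(W_2)=0$ and $m(B_1)=x\,m(B_1\vee W_1\vee N_1)$. Hence $m(H_0)>0$ and $z\ge x$. Thus $l(x,0)=x$, and symmetrically $l(0,y)=y$. ∎

## 6. Further Aspects: Premises with a Common Probability

A *rule with $k$ parameters* has finitely many premises and no defaults, and each premise is assessed precisely with a prescribed one of $x_1,\dots,x_k$. It *realizes* $f:[0,1]^k\to[0,1]$ if every $x\in[0,1]^k$ gives a coherent assessment and the lower bound is $f(x)$. Weak realization is not considered in this section.

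By a *semialgebraic set* we mean a Boolean combination of polynomial inequalities with rational coefficients. A function is *piecewise rational* if its domain has a finite semialgebraic partition on each part of which it equals some $p/q$, with $p,q\in\mathbb Q[x]$ and $q$ nowhere zero on that part. It is *left-continuous* if $f(x)\to f(a)$ whenever $x\to a$ with $x\le a$. The points of $\{0,1\}^k$ are the *corners*, and $\|\cdot\|$ is the maximum norm.

**Theorem 4.** *A nondecreasing $f:[0,1]^k\to[0,1]$ is realized by a rule with $k$ parameters if and only if it is left-continuous, piecewise rational, and equal to 0 or 1 at each corner.*

The proof simulates arithmetic by probabilities, an idea used in other settings in [16, 17]. Here the only constraints available are logical relations and the equations $P(E|H)=x_i$.

Let $\mathcal A$ be the smallest class of functions on $[0,1]^k$ which contains $\mathbb Q[x]$ and is closed under sums, products and absolute values. It is also closed under minima and maxima. The following lemma is proved in the Appendix.

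**Lemma 3.** *Let $f:[0,1]^k\to[0,1]$ be nondecreasing, left-continuous and piecewise rational.*

*(i) For each $a$ there is a finite $K(a)$ such that $f(x)\ge f(a)-K(a)\|x-a\|$ for all $x$.*

*(ii) There are finitely many $\gamma_r,\gamma_r'\in\mathcal A$ such that $z\ge f(x)$ if and only if $\gamma_r(x)z\ge\gamma_r'(x)$ for all $r$.*

*Proof of Theorem 4.* (⇒) The set of coherent $(x,z)$ is compact, and it is semialgebraic by the Tarski–Seidenberg theorem. So $f$ is semialgebraic and lower semicontinuous. Being nondecreasing, it is left-continuous.

A linear system has a nonnegative solution if and only if it has a basic one. By Cramer's rule, solvability of $(\Sigma_J)$ therefore depends only on the signs of the minors of its augmented matrix. The variable $z$ occurs in at most one row, with degree one. Hence each minor has the form $q(x)z-p(x)$ with $p,q\in\mathbb Z[x]$. If $0<f(x)<1$, some minor must change sign at $z=f(x)$. Thus finitely many semialgebraic sets $\{q\ne0,\ qf=p\}$, together with $\{f=0\}$ and $\{f=1\}$, cover the cube, and $f$ is piecewise rational.

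At a corner, the premise equations only say that certain constituents have mass zero. Each $(\Sigma_J)$ is then solvable for $z=0$ alone, for $z=1$ alone, or for all $z$. So $f$ is 0 or 1 there.

(⇐) We construct a system with bounded real unknowns, rational linear inequalities, and *links*. A link $\alpha:_i\beta$ is the equation
$$(1-x_i)\alpha=x_i\beta,$$
where $\alpha,\beta$ are rational affine forms which the inequalities force to be nonnegative.

*Step 1: arithmetic.* For every $\gamma\in\mathcal A$ and every unknown $w$, we can force a new unknown $w'$ to equal $\gamma(x)w$, without restricting $x$ or $w$. By writing $w$ as a difference, it is enough to treat $w\ge0$.

For $\gamma=x_i$, use $0\le w'\le w$ and the link $w':_i(w-w')$. Rational constants, sums and products are immediate. For the absolute value, $w'=|\gamma|w$ is equivalent to
$$w'\ge\gamma w,\qquad w'\ge-\gamma w,\qquad w'=\gamma w''\ \text{ for some }w''\in[-w,w].$$
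By Lemma 3(ii), we obtain a system in which an unknown $z\in[0,1]$ takes exactly the values in $[f(x),1]$.

*Step 2: the probability of the conclusion.* Add unknowns $\zeta\in[0,1]$, $\eta_i\in[0,\zeta]$ and $\eta_i'\in[0,z]$, with the links
$$\eta_i:_i(\zeta-\eta_i),\qquad\eta_i':_i(z-\eta_i'),\qquad\eta_i:_i(z-\eta_i').$$
They can be satisfied exactly when $x_i(1-x_i)(\zeta-z)=0$ for all $i$. So $\zeta=z$ is always allowed, and it is forced unless $x$ is a corner.

For each corner $a$ with $f(a)=1$, choose an integer $K\ge K(a)$. Add unknowns $\zeta_{a,i}\ge0$ with $\sum_i\zeta_{a,i}=1-\zeta$, and $g_{a,i}\in[0,K]$. Add the link $\zeta_{a,i}:_ig_{a,i}$ if $a_i=0$, and the link $g_{a,i}:_i\zeta_{a,i}$ if $a_i=1$.

At $x=a$ these links force $\zeta=1$. At any $x$ they can be satisfied if $\zeta_{a,i}\le K|x_i-a_i|$ for all $i$. By Lemma 3(i), this can be arranged whenever $\zeta\ge f(x)$. Since $f=0$ at the other corners, $\zeta$ now takes exactly the values in $[f(x),1]$, for every $x$.

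Finally, add $\xi_i\in[0,1]$ with the link $\xi_i:_i(1-\xi_i)$, which forces $\xi_i=x_i$. Replace every other link $\alpha:_i\beta$ by the equivalent link $(\alpha+\xi_i):_i(\beta+1-\xi_i)$. The two forms of every link now have sum at least 1.

Let $Q$ be the rational polytope defined by the inequalities alone. Those involving $(\zeta,\eta_i,\zeta_{a,i})$ involve no other unknown. If $0<\zeta<1$, then
$$(\zeta,\eta_i,\zeta_{a,i})=\zeta\left(1,\frac{\eta_i}{\zeta},0\right)+(1-\zeta)\left(0,0,\frac{\zeta_{a,i}}{1-\zeta}\right).$$
Hence $\zeta\in\{0,1\}$ at every vertex of $Q$.

*Step 3: the events.* Choose a positive integer $N$ such that $N\alpha(v)$ and $N\beta(v)$ are integers for every link and every vertex $v$ of $Q$. Choose an integer $M\ge N(\alpha(v)+\beta(v))$ for all of them. The elementary outcomes are the pairs $(v,j)$, with $v$ a vertex and $j\in\mathbb Z_M$. The conclusion is the unconditional event $E=\{(v,j):\zeta(v)=1\}$.

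For each link $\alpha:_i\beta$ and each $r\in\mathbb Z_M$, introduce a premise with probability $x_i$. Let $d\in\{0,\dots,M-1\}$ represent $j+r$. At $(v,j)$ the premise is true if $d<N\alpha(v)$, false if $N\alpha(v)\le d<N(\alpha(v)+\beta(v))$, and void otherwise.

Given a coherent assessment, let $m$ solve its full system and put $w=\sum m(v,j)\,v\in Q$. Summing the premise equations over $r$ shows that $w$ satisfies every link. Hence $P(E)=\zeta(w)\ge f(x)$.

Conversely, take a solution $w$ with $\zeta(w)=f(x)$. Write it as a convex combination $\sum_v\lambda_vv$, and put $m(v,j)=\lambda_v/M$. Each premise then has a conditioning event of mass $N(\alpha(w)+\beta(w))/M>0$, and conditional probability $x_i$. So the assessment is coherent, with $P(E)=f(x)$. ∎

**Corollary 2.** *A uninorm, and in particular a t-norm, is realized by a rule with two parameters if and only if it is left-continuous and piecewise rational.*

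*Proof.* We check the corners. Clearly $U(0,0)=0$ and $U(1,1)=1$. By associativity, $c=U(0,1)$ satisfies $U(c,0)=c=U(c,1)$. So $c=0$ if $c\le e$, and $c=1$ if $c\ge e$. ∎

**Example 2.** For $0\le\lambda<\infty$, the Hamacher t-norm $T_\lambda^H(x,y)=xy/(\lambda+(1-\lambda)(x+y-xy))$ is realized by a rule with two parameters exactly when $\lambda$ is rational. Necessity follows from $T_\lambda^H(\frac12,\frac12)=1/(3+\lambda)$. By Theorem 2, two premises suffice only for $\lambda=0$ and $\lambda=1$.

A Frank t-norm $T$ with parameter $\lambda\notin\{0,1,\infty\}$ is never realized. The derivative of $x\mapsto T(x,\frac12)$ is $\lambda^x/(\sqrt\lambda+\lambda^x)$, which is not a rational function on any interval.

## 7. Conclusions

With one premise for each probability, the t-norms which are lower bounds on the whole cube are the four found in [11], together with $T_N$ and $T_E$. The proof shows what selects among them: whether two premises can be verified together, and the least truth value of the conclusion when one is verified and the other falsified. The two further t-norms arise when that value is void.

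Among uninorms with an interior neutral element, only multiplication of odds is the lower bound of a rule with two premises. We have not determined whether others occur as $n$-ary bounds for $n\ge3$. When premises may share a precise probability, the only restrictions on a uninorm are left-continuity and piecewise rationality.

## Appendix A. Proof of Lemma 3

We use the following standard facts, which hold with rational coefficients [2, 3].

* Sets defined by first-order formulas over the reals are semialgebraic.
* (Cylindrical decomposition.) For a finite family in $\mathbb Q[x_1,\dots,x_k]$, there is a finite semialgebraic partition of $\mathbb R^{k-1}$ with the following property. Over each part $B$, the zeros of those members which do not vanish identically on $B\times\mathbb R$ form finitely many disjoint continuous graphs. Every member has constant sign on each graph and on each band that they delimit. In particular, semialgebraic functions are continuous on the parts of a finite semialgebraic partition.
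* A semialgebraic function on $[1,\infty)$ is eventually bounded by a power of its argument.

Call a set $X=\{h_1=\dots=h_r=0,\ g_1>0,\dots,g_s>0\}$, with rational polynomials, *regular* if near each of its points it is the zero set of some of the $h_i$ (possibly none) with independent gradients. By the implicit function theorem, near each point of $X$ there is a constant $C$ such that
$$\operatorname{dist}(x,X)\le C\sum_i|h_i(x)|.\tag{3}$$

*Every finite semialgebraic partition of $\mathbb R^k$ has a finite refinement into regular sets.* We argue by induction on $k$, the case $k=0$ being trivial. Close the defining polynomials under $\partial/\partial x_k$ and take a cylindrical decomposition. Refine its base into regular sets $B$, and divide each $B\times\mathbb R$ according to the signs of the polynomials.

Near a point of a band, the resulting part coincides with $B\times\mathbb R$. At a point of a graph, some member $h$ of the family has $h=0$ and $\partial h/\partial x_k\ne0$, because the family is closed under differentiation. By the implicit function theorem, the part coincides locally with $(B\times\mathbb R)\cap\{h=0\}$. So each part is regular.

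*Proof of (i).* Let $a_\delta$ have coordinates $\max(a_i-\delta,0)$. For small $\delta>0$, it depends affinely on $\delta$ and stays in one piece of $f$. Hence $f(a_\delta)$ is a rational function of $\delta$, with limit $f(a)$ by left-continuity. It follows that $f(a)-f(a_\delta)=O(\delta)$. Since $f$ is bounded and $f(x)\ge f(a_\delta)$ for $\delta=\|x-a\|$, assertion (i) follows.

*Proof of (ii).* Take $K(a)$ to be the least nonnegative constant in (i). It is a semialgebraic function. Partition the cube into regular sets $X$ on which $K$ is continuous and $f=p/q$. After replacing $p/q$ by $pq/q^2$, we may include $q$ among the $g_j$ defining $X$. Put
$$\varphi=\sum_i|h_i|,\qquad\psi=\max\big(0,\min(1,g_1,\dots,g_s)\big).$$
Then $\varphi,\psi\in\mathcal A$ and $X=\{\varphi=0,\ \psi>0\}$. On the part of the cube where $\psi>0$, define $R=\max(p-qf,0)/\varphi$ off $X$, and $R=0$ on $X$.

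The function $R$ is locally bounded. This is clear off $X$. For $x$ near a point of $X$, inequality (3) gives $b\in X$ with $\|x-b\|\le C_1\varphi(x)$. As $K$ is continuous on $X$ and $p/q$ is locally Lipschitz,
$$f(x)\ge\frac{p(b)}{q(b)}-K(b)\|x-b\|\ge\frac{p(x)}{q(x)}-C_2\varphi(x).$$

By compactness, $\sup\{R(x):\psi(x)\ge1/\tau\}$ is finite for each $\tau\ge1$, with $\sup\emptyset=0$. It is a nondecreasing semialgebraic function of $\tau$, so it is at most $C\tau^N$ for some positive integers $C,N$. Therefore the inequality
$$\psi(x)^N\big(p(x)-q(x)z\big)\le C\varphi(x)\tag{4}$$
holds on the whole cube for $z=f(x)$. Since $\psi^Nq\ge0$, it holds for all $z\ge f(x)$. For $x\in X$, it is equivalent to $z\ge f(x)$. The inequalities (4), one for each $X$, give (ii). ∎
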